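# Prescribed Convergence Curves for the Suitable Affine Subspace Method on Simplices of Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The suitable affine subspace method (Wolfe's method) for finding the least distance to a simplex is considered, with the most violated vertex entering the basis. For a simplex in the unit ball, the inverse square of the error in the distance is shown to grow by at least one at every iteration. Conversely, every finite sequence in $(0,1]$ with this property is reproduced by the errors of the method, term by term and up to an absolute constant factor, on a simplex in the unit ball. The simplex has only $O(\log(1/\varepsilon))$ vertices, where $\varepsilon$ is the last term. In particular, in dimension $n$ the error can keep the worst possible order $k^{-1/2}$ for $2^{\Omega(n)}$ iterations. A similar result, for every second iteration, is proved for the method that adds the best $\ell$ vertices, projects exactly, and discards vertices of zero weight.

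*Keywords:* minimum-norm element, simplex, Wolfe's method, convergence rate, lower bound.

## 1. INTRODUCTION

Finite algorithms for projection onto a polytope are often stopped long before they terminate, so the decay of their error matters as much as their finiteness. For the affine subspace method (ASM), Nurminskii [1] proved that the error on any given simplex is contracted at every iteration by some factor $\rho<1$. In his experiments the factor was about $0.95$ and improved toward the end of the run. He compared it with estimates for ellipsoid methods and left open its dependence on the dimension and the data.

ASM is Wolfe's method [2] applied to a simplex. When the most violated vertex enters the basis, its error after $k$ iterations in the unit ball is $O(k^{-1/2})$ [3, 4], as for Gilbert's line-search algorithm [5]. There is also a linear rate that depends on the pyramidal width [4]. The standard example attaining the order $k^{-1/2}$ is a regular simplex (see, for example, [6]), but it works only while $k$ is smaller than the number of vertices.

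Runs of exponential length were found by De Loera, Haddock, and Rademacher [7] for another insertion rule, and recently by Disser and Mosis [8] for the most violated vertex. These results concern exact termination. They do not exclude that the error falls much faster than $k^{-1/2}$ once $k$ is large compared with the number of vertices.

Our aim is to describe all convergence curves of the method up to a constant factor. We show that they obey one inequality (Theorem 1), and that every curve obeying it occurs, up to a constant factor, on a simplex with logarithmically many vertices (Theorem 2). This gives the exact order of the worst-case error for exponentially many iterations. Adding the best possible block of vertices at each iteration does not remove the effect (Theorem 3).

The form of the main result is modeled on the theorem of Greenbaum, Pták, and Strakoš on GMRES [9], where the dimension is at least the number of prescribed steps. Our construction starts from a binary counter close to the Kitahara–Mizuno variant of the Klee–Minty cube [10]. The passage from inequalities to points is the classical least-distance duality [11, Ch. 23], and the simulation of simplex pivots by Wolfe's method is due to [8]. What is added here is a counter that builds itself as it runs, so that its first $k$ steps raise the inverse squared distance by only $O(k)$ for every $k$, together with a device that interrupts it at prescribed times.

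## 2. BASIC CONCEPTS AND NOTATIONS

As in [1], the scalar product is written $xy$. Let $X=\operatorname{co}\{x^i,\ i\in\mathcal N\}$ be a simplex and let $z^*$ be its point of least norm. The *support* of a point of $X$ is the set of indices of its positive barycentric coordinates. The distance from the origin to a set $Y$ is denoted by $\operatorname{dist}Y$. All balls are centered at the origin.

If $Y$ is the convex hull of finitely many points $x$, then the Cauchy–Schwarz inequality gives

$$xu\ge1\ \text{ for all these } x\quad\Longrightarrow\quad(\operatorname{dist}Y)^{-2}\le\|u\|^2.\tag{1}$$

Suppose, in addition, that $u$ is a nonnegative combination of points with $xu=1$. Then the coefficients sum to $\|u\|^2$, so $u/\|u\|^2$ is the least-norm point of $Y$.

**Definition 1.** A sequence $1\ge\varepsilon_0>\dots>\varepsilon_K>0$, where $K\ge1$, is *admissible* if $\varepsilon_{k+1}^{-2}\ge\varepsilon_k^{-2}+1$ for all $k<K$.

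Our simplices will come from finite systems of inequalities $a^iv\ge r_i$. The number $h_i(v)=r_i-a^iv$ is the *residual* of inequality $i$, which is *violated* if $h_i(v)>0$. For an index set $B$, let $\operatorname{pos}B$ be the set of combinations $\sum_{i\in B}\xi_ia^i$ with all $\xi_i>0$, and let $\operatorname{pos}\emptyset=\{0\}$.

**Definition 2.** A *chain* is a finite sequence $(B_k,v^k)$, starting with $(\emptyset,0)$, in which the vectors $a^i$, $i\in B_k$, are linearly independent,

$$h_i(v^k)=0\ \ (i\in B_k),\qquad v^k\in\operatorname{pos}B_k,$$

and each step brings in an inequality $i_k$ violated at $v^k$ in one of two ways:

* *extension:* $B_{k+1}=B_k\cup\{i_k\}$;
* *exchange:* $B_{k+1}=(B_k\cup\{i_k\})\setminus\{j_k\}$ for some $j_k\in B_k$, and $v^k\in\operatorname{pos}B_{k+1}$.

The *mass* $\gamma_k$ is the sum of the coefficients of $v^k$ in the basis $B_k$. If step $k$ is an exchange, it is the larger of the sums for $B_k$ and $B_{k+1}$.

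The linear span $L_k$ of the vectors $a^i$, $i\in B_k$, grows in an extension and is unchanged in an exchange.

## 3. THE AFFINE SUBSPACE METHOD

An iteration of ASM starts with a basis $I_k\subset\mathcal N$. The projection $z^k$ of the origin onto $H_k=\operatorname{aff}\{x^i,\ i\in I_k\}$ belongs to $X$ and has support $I_k$. A single vertex can serve as $I_0$.

**Step 1.** *Optimality test.* Stop if $x^iz^k\ge\|z^k\|^2$ for all $i$.

**Step 2.** *Insertion.* Choose $i_k$ with $x^{i_k}z^k<\|z^k\|^2$. Put $J_0=I_k\cup\{i_k\}$ and $w^0=z^k$.

**Step 3.** *Inner iteration.* For $s=0,1,\dots$, let $T_s=\operatorname{co}\{x^i,\ i\in J_s\}$, and let $y^s$ be the projection of the origin onto $\operatorname{aff}T_s$.

(a) If $y^s\in T_s$, put $z^{k+1}=y^s$, take its support as $I_{k+1}$, and finish the iteration.

(b) Otherwise, let $w^{s+1}=(1-\mu_s)w^s+\mu_sy^s$ be the last point of $[w^s,y^s]$ in $T_s$, and take its support as $J_{s+1}$.

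As in [2], vertices of zero weight are always discarded. In [1] the choice in Step 2 is arbitrary. We use Wolfe's *greedy rule*, under which $i_k$ minimizes $x^iz^k$. The error is measured as in [1]:

$$\Delta_k=\|z^k\|-\|z^*\|.$$

The following lemma turns chains into runs. Let $\varepsilon_0>0$ and let $e$ be a unit vector orthogonal to the space of $v$. Put

$$x^0=\varepsilon_0e,\qquad x^i=(1-3r_i)x^0+3a^i,\qquad W_k=\varepsilon_0^{-2}+\|v^k\|^2.\tag{2}$$

These points need not be affinely independent, but every set $J_s$ that arises below is.

**Lemma 1.** *Suppose that a chain satisfies $\gamma_k<3W_k$ for all $k$. Then ASM, started at $x^0$ and given the indices $i_k$, produces $I_k=B_k\cup\{0\}$, with*

$$\|z^k\|^{-2}=W_k,\qquad\|z^k\|^2-x^iz^k=3h_i(v^k)/W_k.\tag{3}$$

*In an exchange, $h_{j_k}(v^{k+1})<0$. After a sufficiently small perturbation of the points, the same indices produce the same bases, and the $z^k$ depend continuously on the perturbation.*

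**Proof.** For $u=e/\varepsilon_0+v$ we have $x^0u=1$ and $x^iu=1-3h_i(v)$. If $v=\sum\xi_ia^i$, then

$$u=\xi_0x^0+\tfrac13\sum\xi_ix^i,\qquad\xi_0=\varepsilon_0^{-2}+\sum\xi_i\left(r_i-\tfrac13\right).\tag{4}$$

The expansions of $v^k$ in Definition 2 involve only indices with $r_i\ge a^iv^k$. Hence they give $\xi_0\ge W_k-\gamma_k/3>0$.

Let $u^k=e/\varepsilon_0+v^k$. By the remark after (1), the point $z^k=u^k/W_k$ has positive barycentric coordinates on $I_k=B_k\cup\{0\}$ and is the projection of the origin onto $H_k$. This gives (3). In an extension, $y^0=z^{k+1}$, and the iteration ends at once.

In an exchange, $I_k$ and $I_{k+1}$ index two bases of the same linear space. Since $x^{i_k}\notin H_k$, this space equals $\operatorname{aff}T_0$, so $y^0=0$. By (4), $z^k$ is a positive combination of the points $x^i$, $i\in I_{k+1}$. Multiplying by $u^k$ shows that its coefficients have sum $\sigma>1$.

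Thus $z^k/\sigma$ lies inside the segment $[z^k,0]$ and in the relative interior of the facet of $T_0$ opposite $x^{j_k}$. The barycentric coordinate of $x^{j_k}$ changes sign there. Therefore $J_1=I_{k+1}$ and $y^1=z^{k+1}$.

In the barycentric expansion $0=\sum_{i\in J_0}\lambda_ix^i$ we have $\lambda_{j_k}<0$. Multiplying it by $u^{k+1}$ gives $3\lambda_{j_k}h_{j_k}(v^{k+1})=1$, so $h_{j_k}(v^{k+1})<0$.

Finally, projections and barycentric coordinates for affinely independent sets depend continuously on the points. Every decision above is governed by strict inequalities, which proves the last assertion. ∎

## 4. CONVERGENCE CURVES OF THE AFFINE SUBSPACE METHOD

The first theorem restricts the convergence curve. The second shows that, up to constant factors, there is no other restriction.

**Theorem 1.** *Let $X$ lie in the ball of radius $R$. Every iteration of ASM with the greedy rule satisfies*

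$$\Delta_{k+1}^{-2}\ge\Delta_k^{-2}+R^{-2},$$

*where $0^{-2}=\infty$. In particular, $\Delta_k\le R/\sqrt{k+1}$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every admissible sequence $\varepsilon_0,\dots,\varepsilon_K$ and every $\eta\in(0,1/2]$, there is a simplex in the ball of radius $C/\sqrt\eta$ that contains the origin and has at most*

$$N=5\log_2(K+1)+\frac5{2\eta}\ln\frac{\varepsilon_0}{\varepsilon_K}+10\tag{5}$$

*vertices, on which ASM with the greedy rule, started at the unique shortest vertex, satisfies*

$$(1-\eta)\varepsilon_k\le\Delta_k\le(1+\eta)\varepsilon_k,\qquad k=0,1,\dots,K.$$

*No ties occur in the first $K$ iterations.*

Since $K+1\le\varepsilon_K^{-2}$, we have $N=O(\eta^{-1}\log(1/\varepsilon_K))$. A run of length $K$ visits $K+1$ different faces, so at least $\log_2(K+1)$ vertices are necessary.

**Proof of Theorem 1.** Put $x=x^{i_k}$. We first show that

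$$\|z^{k+1}\|\le\operatorname{dist}[x,z^k].\tag{6}$$

In [3, 4], estimates of this kind are obtained only for iterations that remove at most one vertex.

Let $\lambda$ be the barycentric coordinate of $x$ in $y^0$. Then

$$\|z^k\|^2>\|y^0\|^2=z^ky^0=\|z^k\|^2-\lambda\left(\|z^k\|^2-xz^k\right),$$

so $\lambda>0$. If a correction is needed, it follows that $\mu_0>0$, and $\|w^s\|\le\|w^1\|<\|z^k\|$ for $s\ge1$. Hence these $w^s$ lie outside $H_k$, and $i_k$ belongs to every $J_s$.

For $p=\theta x+(1-\theta)w^s$ with $\theta\in[0,1]$, the point

$$\frac{(1-\mu_s)p+\mu_s(1-\theta)y^s}{1-\mu_s\theta}=\frac{(1-\mu_s)\theta x+(1-\theta)w^{s+1}}{1-\mu_s\theta}$$

belongs to both $[p,y^s]$ and $[x,w^{s+1}]$. Its norm is at most $\|p\|$, because $\|y^s\|\le\|p\|$. Thus $\operatorname{dist}[x,w^s]$ does not increase with $s$. At the last inner step, $\|y^s\|\le\operatorname{dist}[x,w^s]$, and (6) follows.

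Now put $\hat z=z^k/\|z^k\|$ and $o=\|z^*\|\hat z$. The greedy rule gives $x\hat z\le z^*\hat z\le\|z^*\|$. Hence some $x'\in[x,z^k]$ satisfies $x'\hat z=\|z^*\|$. The triangle $x'oz^k$ has a right angle at $o$, with legs $\Delta_k$ and $\|x'-o\|\le R$. Its altitude from $o$ is therefore at most $(\Delta_k^{-2}+R^{-2})^{-1/2}$. By (6), this altitude bounds $\Delta_{k+1}$. ∎

The main ingredient of Theorem 2 is the following system, which we call the *counter*.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. For every $m\ge1$, some ordered system of $5m+2$ inequalities, with $r_i\in\{0,1\}$ and $0<\|a^i\|^2\le11$, has a chain of more than $2^m$ steps in which:*

(a) *all residuals at $v^k$ are at most $1$, and $i_k$ is the first violated inequality and has residual $1$;*

(b) $\|v^k\|^2\le C_0k$ *and* $\gamma_k\le C_0k$;

(c) *every $L_k$ is a coordinate subspace, and $\varphi(v^k)$ strictly increases for some linear function $\varphi$;*

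(d) *an inequality that enters by an extension is never violated afterward, and in an exchange the coefficient of $a^{i_k}$ in the expansion of $v^k$ is at least $2$.*

**Proof.** The coordinates of $v$ are $p_0,\dots,p_m$, $t_0,\dots,t_{m-1}$, and $q$. Put

$$\beta_j=2^{j+1}-1,\qquad\Sigma_j=\sum_{i\le j}\beta_ip_i,\qquad d_j=\beta_j-(\sqrt2-1)(3\cdot2^j-2j-3).$$

Then

$$\sum_{i<j}\beta_i=\beta_j-j-1.\tag{7}$$

Also, $d_j=(5-3\sqrt2)2^j+(\sqrt2-1)(2j+3)-1$. Thus $d_j$ increases from $d_0=1$, and $\frac34 2^j\le d_j\le2^{j+1}$.

The inequalities are

$$\mathsf P_j:\ p_j\ge1,\qquad\mathsf Q_j:\ d_j^{-1}\left(2^{j/2-1}q-\Sigma_j\right)\ge0\qquad(0\le j\le m),$$

$$\mathsf G_j:\ t_j\ge1,\qquad\mathsf D_j:\ p_j+p_{j+1}-3t_j\ge0,\qquad\mathsf E_j:\ p_j-p_{j+1}\ge0\qquad(0\le j<m).$$

The order begins with $\mathsf P_0,\mathsf Q_0$ and continues with the groups $\mathsf P_{j+1},\mathsf Q_{j+1},\mathsf G_j,\mathsf D_j,\mathsf E_j$ for $j=0,\dots,m-1$. The normal of $\mathsf Q_j$ has squared length at most $(\frac14+\frac{16}3)\frac{16}9<11$. The bound is clear for the other normals.

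*The chain.* For $0\le c<2^j$, define the state $(j,c)$ as follows. The numbers $p_i-1$, $i<j$, are the binary digits of $c$, starting with the lowest. Further,

$$p_j=1,\qquad t_0=\dots=t_{j-1}=1,\qquad q=2^{1-j/2}\Sigma_j,$$

and the other coordinates vanish. The basis consists of $\mathsf P_j$, $\mathsf Q_j$, all $\mathsf G_i$ with $i<j$, and one more inequality for each $i<j$: it is $\mathsf E_i$ if $p_i=p_{i+1}$, and $\mathsf D_i$ otherwise. All of these hold with equality.

The chain first adds $\mathsf P_0$ and $\mathsf Q_0$, reaching $(0,0)$. It then follows two rules.

1. If $c<2^j-1$, let $i$ be the least index with $p_i=1$. Exchange whichever of $\mathsf D_i,\mathsf E_i$ is in the basis for the other. This replaces $p_l$ by $3-p_l$ for $l\le i$ and leads to $(j,c+1)$.
2. If $c=2^j-1$ and $j<m$, make four steps: add $\mathsf P_{j+1}$, replace $\mathsf Q_j$ by $\mathsf Q_{j+1}$, add $\mathsf G_j$, and replace $\mathsf P_j$ by $\mathsf D_j$. The first three steps change only $p_{j+1}$, $q$, and $t_j$, respectively. The fourth replaces $p_l$ by $3-p_l$ for $l\le j$ and leads to $(j+1,2^j)$.

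There are $2^m+3m+1$ steps in all.

*Residuals.* Along the chain, $p_i=0$ implies $p_{i+1}=0$, and $t_i=1$ implies $p_i,p_{i+1}\ge1$. Hence the residuals of types $\mathsf P,\mathsf G,\mathsf D,\mathsf E$ are at most $1$. An entering inequality of these types has residual exactly $1$.

The inequality $\mathsf Q_l$ says that $q\ge q_l:=2^{1-l/2}\Sigma_l$, and it holds at $v=0$. At later points, let $p_j$ be the last nonzero $p$-coordinate. For $1\le l\le j$, formula (7) gives $\Sigma_{l-1}<2\beta_l$, so $\Sigma_l>\frac32\Sigma_{l-1}$ and $q_l>q_{l-1}$. For $l>j$, we have $q_l=q_{l-1}/\sqrt2$. Consequently, all $\mathsf Q_l$ hold when $\mathsf Q_j$ is in the basis.

The only other possibility is that $\mathsf P_j$ has just been added. Then $q=q_{j-1}$ and $\Sigma_{j-1}=3\cdot2^j-2j-3$, where $q_{-1}=\Sigma_{-1}=0$. The inequalities $\mathsf Q_l$ with $l<j$ hold. The residual of $\mathsf Q_j$ is $(\Sigma_j-\sqrt2\,\Sigma_{j-1})/d_j=1$. For $l>j$, the residual of $\mathsf Q_l$ is at most $d_j/d_l<1$.

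Both $\mathsf D_l$ and $\mathsf E_l$ hold when $p_l=2$. It follows that, at each step, all inequalities preceding the entering one hold. This proves (a). Only $\mathsf P_j$, $\mathsf G_j$, and $\mathsf Q_0$ enter by extensions, so the first part of (d) follows too.

*Positivity.* The points $v^0,v^1$ need no discussion. Consider a later basis, containing $\mathsf Q_j$, and any expansion in it required by Definition 2. Write the coefficient of $\mathsf Q_j$ as $d_jb$. Comparing $q$-coordinates gives $b=2^{1-j/2}q$.

If $\mathsf Q_j$ holds with equality, then $b=2^{2-j}\Sigma_j\in[4,32]$. Otherwise, $\mathsf Q_j$ is entering and $\mathsf Q_{j-1}$ holds with equality, so $b\in[4/\sqrt2,\,32/\sqrt2]$. In both cases, $2\le b\le32$.

For each $i\le j$, the basis contains exactly one of $\mathsf P_i,\mathsf D_i,\mathsf E_i$. Let $\pi_i$ be its coefficient. Comparing $p_i$-coordinates gives

$$\pi_i=p_i+b\beta_i+\chi_i\pi_{i-1},\qquad\chi_i\in\{-1,0,1\},\quad\pi_{-1}=0.$$

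By induction, $|\pi_i|\le\sum_{l\le i}(2+b\beta_l)$. Therefore, by (7),

$$\pi_i\ge1+b\beta_i-2i-b(\beta_i-i-1)=1-2i+b(i+1)\ge3.$$

If $\mathsf P_{j+1}$ is present, its coefficient is $1$. The coefficient of a basic $\mathsf G_i$ is $1$ or $1+3\pi_i$.

These equations determine the coefficients successively. Hence the basis vectors are independent and span a coordinate subspace. All coefficients are positive, so we have a chain. The bounds $\pi_i\ge3$ and $d_jb\ge2$ complete the proof of (d).

*Growth.* The sum of the coefficients and the squared norm of the expanded point are both $O(2^j)$. If $\mathsf Q_j$ belongs to $B_k$ or enters at step $k$, then $k\ge2^{j-1}$. This proves (b).

Finally, take $\varphi=q+\Sigma_m+\sum t_i$. When digit $i$ is raised and the lower digits are reset, $\Sigma_m$ increases by $i+1$ by (7), and $q$ also increases. Every other step increases a single coordinate. This proves (c). ∎

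**Proof of Theorem 2.** The counter will supply the iterations, and a few additional inequalities will supply the prescribed progress.

*The schedule.* Put $V_k=\varepsilon_k^{-2}$, so that $V_k\ge k+1$. Let $k_0=0$. As long as possible, let $k_j$ be the least $k\le K$ with $V_k>(1+\eta)V_{k_{j-1}}$. Since $\ln(1+\eta)\ge4\eta/5$, this defines at most $\frac5{2\eta}\ln(\varepsilon_0/\varepsilon_K)$ indices $j\ge1$. Put $U_j=V_{k_j}-V_{k_{j-1}}\ge1$.

Take the counter with $m=\lceil\log_2(K+1)\rceil$ and divide its vectors $a^i$ by $\sqrt\kappa$, where $\kappa=\eta/C_0$. The points of its chain are multiplied by $\sqrt\kappa$, the coefficients are multiplied by $\kappa$, and the residuals are unchanged. Denote the new points by $\bar v^n$. The squared norm and the mass at $\bar v^n$ are at most $\eta n$.

We build a chain of $K$ steps in which the step from $k_j-1$ to $k_j$ adds a new inequality $\mathsf A_j$. All other steps are successive steps of the counter. Thus $\mathsf A_j$ enters when the counter has made $n_j=k_j-j$ steps. The numbers $n_j$ are nondecreasing, so we can choose $c_1<c_2<\cdots$ with

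$$\varphi(\bar v^{n_j-1})<c_j<\varphi(\bar v^{n_j}).$$

The left inequality is omitted if $n_j=0$. Let $\varphi_j$ be obtained from $\varphi$ by keeping only the coordinates of the counter's subspace $L_{n_j}$. With a new coordinate $\zeta_j$, define

$$\mathsf A_j:\quad U_j^{-1/2}\zeta_j-\delta\varphi_j(v)\ge1-\delta c_j.$$

Each proposed basis again spans a coordinate subspace. The counter coordinates of its point are exactly those of the appropriate $\bar v^n$, and $\zeta_j=0$ until $\mathsf A_j$ enters. For $\delta=0$ we clearly have a chain, in which an entered $\mathsf A_j$ contributes $U_j$ to both the squared norm and the mass. Positivity of the coefficients persists for small $\delta>0$.

*The greedy choice.* Before $\mathsf A_j$ enters, we have $n\le n_j$, and its residual is

$$1+\delta\left(\varphi(\bar v^n)-c_j\right).$$

This is less than $1$ for $n<n_j$, greater than $1$ for $n=n_j$, and strictly decreasing in $j$. By Lemma 2(a), the entering inequality always has the largest residual, and ties occur only within the counter.

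Multiply the counter inequalities by factors that are slightly less than $1$ and strictly decrease in the order of Lemma 2. The points of the chain do not change, and the largest residual becomes unique. Finally, append the two inequalities $\pm\zeta_0\ge1/3$ in one more coordinate. Their residuals remain $1/3$ along the chain.

*The errors.* Let $k_j$ be the last scheduled index not exceeding $k$. In the limit where $\delta=0$ and all factors equal $1$, we have $W_k=V_{k_j}+\|\bar v^{k-j}\|^2$. Hence

$$\frac{V_k}{1+\eta}\le W_k\le(1+\eta)V_k,\qquad\gamma_k\le V_{k_j}+\eta k\le(1+\eta)^2W_k<3W_k.$$

Thus, if $\delta$ is small and the factors are then taken close to $1$, Lemma 1 applies. By (3), the run is greedy, has no ties, and satisfies $1-\eta<\|z^k\|/\varepsilon_k<1+\eta$.

*The simplex.* The last two inequalities give opposite points of norm $3$ in (2). Their midpoint is the origin, so $\Delta_k=\|z^k\|$. For every other inequality, $r_i$ is zero or close to $1$, and $a^i\ne0$. Hence $x^0$ is the unique shortest point. All norms are $O(\kappa^{-1/2})$.

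To each point other than $x^0$ and the opposite pair, add $\tau f^i$, where the $f^i$ are new orthonormal vectors. The points become affinely independent. By Lemma 1, all the strict inequalities above persist for small $\tau>0$. There are $5m+5$ vertices besides those of the $\mathsf A_j$, which gives (5). ∎

## 5. OPTIMAL CHOICE OF THE ENTERING VERTICES

One may try to improve the contraction factor by choosing the entering vertex more carefully, by strengthening the inner iteration, or by adding several vertices at once. The *best-block method* of size $\ell$ does all three. Among all sets $Q\subset\mathcal N\setminus I_k$ with $|Q|\le\ell$, it selects one minimizing

$$\operatorname{dist}\operatorname{co}\{x^i,\ i\in I_k\cup Q\}.$$

The least-norm point of this hull is $z^{k+1}$, and its support is $I_{k+1}$. One such iteration does at least as well as $\ell$ iterations of ASM from the same basis, whatever the insertion rule. In the ball of radius $R$, Theorem 1 therefore gives

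$$\Delta_{k+1}^{-2}\ge\Delta_k^{-2}+\ell R^{-2}.\tag{8}$$

**Theorem 3.** *Let $\varepsilon_k$, $\eta$, and $N$ be as in Theorem 2, and let $\ell\ge1$. There is a simplex that contains the origin, has at most $2\ell N$ vertices, and lies in the ball of radius $C'\sqrt{\ell/\eta}$, on which every run of the best-block method of size $\ell$ from the unique shortest vertex satisfies*

$$(1-\eta)\varepsilon_k\le\Delta_{2k}\le(1+\eta)\varepsilon_k,\qquad k=0,1,\dots,K.$$

*Here $C'$ is an absolute constant.*

**Proof.** We replace each vertex other than $x^0$ by $2\ell$ displaced copies, of which one iteration can collect only half. Pairs of vertices displaced in opposite directions were used in [7] to control the insertion order.

Take the final system and chain from the proof of Theorem 2. All normals satisfy $\|a^i\|^2\le A^2:=11/\kappa$. We may assume that all residuals along the chain are at most $1.1$, that entering residuals are at least $0.9$, and that the exchange coefficients in Lemma 2(d), after rescaling, exceed $\kappa$.

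If $i$ enters by an extension at step $k$, let $\alpha_i$ be the distance from $a^i$ to $L_k$. If it never does, put $\alpha_i=0$. Set $M^2=5A^2$ and $M_i^2=M^2-\alpha_i^2$. Replace inequality $i$ by the copies

$$(a^i+M_ig^{i,j})v\ge r_i,\qquad j=1,\dots,2\ell.$$

For different $i$, the vectors $g^{i,j}$ lie in new, mutually orthogonal spaces. For fixed $i$, they are the vertices of a regular simplex centered at zero, with squared norms $2\ell-1$ and pairwise products $-1$. Form the points (2) for this system.

Put $\psi(\nu)=\nu/(2\ell-\nu)$. If $\bar g$ is the mean of $\nu<2\ell$ of the vectors $g^{i,j}$, then its product with each of them equals $\|\bar g\|^2=1/\psi(\nu)$. Adding $h\psi(\nu)\bar g/M_i$ to $v$ therefore lowers the residuals of these copies by $h$.

Consider a hull $Y$ formed by $x^0$ and $\nu_i$ copies of each $i$. Let $v$ be any point of the original space satisfying the inequalities with $\nu_i=2\ell$. By (1),

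$$(\operatorname{dist}Y)^{-2}\le\varepsilon_0^{-2}+\|v\|^2+\sum_{0<\nu_i<2\ell}\frac{\psi(\nu_i)}{M_i^2}\max\{h_i(v),0\}^2.\tag{9}$$

We prove by induction that, after $2k$ iterations, the basis consists of $x^0$ and all copies of $B_k$. Its inverse squared distance is then $W_k$.

*The first iteration.* Write $h_i=h_i(v^k)$ and $h=h_{i_k}$. Let $b^i$ be the component of $a^i$ orthogonal to $L_k$, and put $\omega_i=(M_i^2+\|b^i\|^2)^{1/2}$. The spaces $L_k$ increase, and inequalities that entered by extensions are no longer violated. Hence $\omega_i\ge M$ whenever $h_i>0$, and $\omega_{i_k}=M$. It follows that

$$h_i\le h\omega_i/M,\quad\text{with equality only for } i=i_k.\tag{10}$$

Suppose that the block contains $\nu_i\ge1$ copies of certain indices $i\notin B_k$, with $\sum\nu_i\le\ell$. Minimize the right side of (9) over $v\in v^k+L_k^\perp$. Using $\max\{t,0\}^2/c=\max_{\lambda\ge0}(2\lambda t-c\lambda^2)$ and convex duality, we obtain

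$$(\operatorname{dist}Y)^{-2}-W_k\le\max_{\lambda\ge0}\left\{2\sum\lambda_ih_i-F(\lambda)\right\},\qquad F(\lambda)=\Big\|\sum\lambda_ib^i\Big\|^2+\sum\frac{M_i^2\lambda_i^2}{\psi(\nu_i)}.$$

We have $\|b^i\|^2\le\omega_i^2/3$. Therefore $b^ib^j\ge-\omega_i\omega_j/3$, and

$$\|b^i\|^2+\frac{M_i^2}{\psi(\nu_i)}=\omega_i^2+2M_i^2\left(\frac\ell{\nu_i}-1\right)\ge\omega_i^2\left(\frac{4\ell}{3\nu_i}-\frac13\right).$$

With $\sigma=\sum\omega_i\lambda_i$, these estimates and the Cauchy–Schwarz inequality give

$$F(\lambda)\ge\frac43\sum\frac\ell{\nu_i}\omega_i^2\lambda_i^2-\frac13\sigma^2\ge\sigma^2.$$

By (10), the gain over $W_k$ is at most $2h\sigma/M-\sigma^2\le h^2/M^2$. Equality requires $\sigma>0$, $\lambda_i=0$ for $i\ne i_k$, and $\nu_{i_k}=\ell$.

Conversely, take any $\ell$ copies of $i=i_k$, let $\bar g$ be the mean of their vectors $g^{i,j}$, and put $\lambda=h/M^2$. The point

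$$\tilde v=v^k+\lambda(b^i+M_i\bar g)$$

satisfies all the present inequalities with equality, and $\|\tilde v\|^2=\|v^k\|^2+h^2/M^2$.

To check positivity, consider the expansion in $B_{k+1}$ of $v^{k+1}$ for an extension, or of $v^k$ for an exchange. In both cases it represents $v^k+\xi b^i$, where $\xi$ is its coefficient at $a^i$. We have $\xi=h/\|b^i\|^2>\lambda$ in the first case and $\xi>\kappa>\lambda$ in the second.

Combine this expansion with the expansion of $v^k$ in $B_k$, using the weights $\lambda/\xi$ and $1-\lambda/\xi$. Then divide each coefficient equally among the present copies. The result is a positive expansion of $\tilde v$. Its coefficient $\xi_0$ in (4) is also positive, because $\xi_0$ is affine in the other coefficients. By the remark after (1), the gain $h^2/M^2$ is attained and no vertex is discarded. Thus the method selects $\ell$ copies of $i_k$.

*The second iteration.* By Lemma 1, $v^{k+1}$ satisfies all inequalities of $B_k$. Adding the remaining $\ell$ copies of $i_k$ therefore gives the value $W_{k+1}$ and the required basis. Since $v^k\in\operatorname{pos}B_k$, we also have $v^k(v^{k+1}-v^k)\ge0$. Hence

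$$W_{k+1}-W_k\ge\|v^{k+1}-v^k\|^2\ge h^2/A^2\ge0.81/A^2.$$

Any other block omits $\nu$ copies of $i_k$, where $1\le\nu\le\ell$, and contains at most $\nu$ copies of other inequalities. Put $\theta=\psi(\nu)\in(0,1]$ and use $v=(1-\theta)v^{k+1}+\theta v^k$ in (9). Here $h_{i_k}(v)=\theta h$ and $\psi(2\ell-\nu)=1/\theta$, while the other values $\psi(\nu_i)$ sum to at most $\theta$. Consequently,

$$(\operatorname{dist}Y)^{-2}\le W_{k+1}-\frac{0.81\,\theta}{A^2}+\frac{2\cdot1.21\,\theta}{4A^2}<W_{k+1}.$$

This completes the induction.

Finally, add the vectors $\tau f^i$ from the proof of Theorem 2, using the same vector for all copies of $i$. In an affine dependence, the $g$-components force all copies of an index to have equal coefficients. The dependence then reduces to one among the vertices in Theorem 2, so we obtain a simplex. It contains the origin, $x^0$ is its unique shortest vertex, and all norms are $O(\sqrt{\ell/\eta})$.

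For small $\tau$, the strict comparisons between blocks persist. The supports persist as well: the selected sets are affinely independent already at $\tau=0$, the retained weights are positive, and the discarded copies have negative residuals. ∎

## 6. EXAMPLES AND CONSEQUENCES

We first apply Theorem 2 to the slowest admissible curve.

**Corollary.** *There is an absolute constant $c>0$ such that, for every $n\ge16$, the unit ball of $\mathbb R^n$ contains a simplex on which ASM with the greedy rule, started at the shortest vertex, satisfies*

$$\frac c{\sqrt{k+1}}\le\Delta_k\le\frac1{\sqrt{k+1}},\qquad0\le k\le2^{n/7-3}.$$

*Any estimate $\Delta_k\le D\rho^k$ with $D\ge1$ that holds throughout this run has $1-\rho=O\big((n+\ln D)2^{-n/7}\big)$.*

**Proof.** Take $\varepsilon_k=(k+1)^{-1/2}$, $\eta=1/2$, and $K+1=2^{\lfloor(n-9)/7\rfloor}>2^{n/7-3}$. Then $N\le7\log_2(K+1)+10\le n+1$. The simplex contains the origin, so it spans a space of dimension at most $n$. Scale it into the unit ball and apply Theorem 1 for the upper bound. The last assertion follows from

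$$1-\rho\le\ln\frac1\rho\le\frac1K\ln\frac{D\sqrt{K+1}}c.\qquad∎$$

This is consistent with the theorem of [1], in which $\rho$ depends on the simplex. It rules out a worst-case estimate of ellipsoid type, where $1/(1-\rho)$ is polynomial in $n$. It also rules out every estimate $\Delta_k\le D_nk^{-\alpha}$ with fixed $\alpha>1/2$ and $D_n=2^{o(n)}$. In the same way, Theorem 3 and (8) give a simplex in the unit ball, of dimension $O(\ell\log(K+1))$, on which the best-block error has order $(\ell k)^{-1/2}$ for all $1\le k\le K$.

Other curves are obtained just as easily. Every power law $(k+1)^{-\alpha}$ with $\alpha\ge1/2$ is admissible and is reproduced for $K$ steps, up to a constant factor, with $O(\alpha\log(K+1))$ vertices. One can also take $\varepsilon_k=0.3\cdot0.95^k$ for $k\le k'$, imitating the experiments of [1], and then let $\varepsilon_k^{-2}$ grow by one per step. For small fixed $\eta$, this gives a simplex with $O(k')$ vertices on which $k'$ iterations of steady linear convergence are followed by $2^{\Omega(k')}$ iterations that do not halve the error.

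We have not optimized the constants. For $N$ vertices, a run has fewer than $2^N$ iterations, and it remains open whether the base $2^{1/7}$ in the corollary can be brought arbitrarily close to $2$. We also do not know whether the radius in Theorem 2 can be reduced to $1+\eta$ while keeping logarithmically many vertices.
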